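# A polynomial algorithm for the economic lot-sizing problem with time-invariant set-up and convex production costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the economic lot-sizing problem with integer quantities is polynomially solvable when all periods have the same set-up cost and the same convex production cost function. Unit prices may vary over time, and each period may have its own convex inventory costs, so backlogging and storage limits are included. Earlier bounds for piecewise linear production costs are pseudo-polynomial or exponential in the number of pieces. Our algorithm rests on a monotonicity property of optimal set-up periods. It solves $O(T^4\log U)$ convex cost flow problems, where $T$ is the number of periods and $U$ is total demand.

For linear holding costs without backlogging we give a second polynomial algorithm. It allows time-varying production costs that are concave outside one piecewise linear convex range, provided that the periods can be ranked consistently by cost and capacity. This class contains four classical polynomial cases of capacitated lot-sizing, including constant capacities. Three relaxations of our assumptions are shown to be NP-hard.

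**Key words:** Economic lot-sizing, convex costs, monotonicity, complexity.

**AMS Subject classification:** 90B.

## 1 Introduction

The economic lot-sizing problem asks when, and in what quantities, to produce one item whose demand is known for $T$ periods. Every production run requires a set-up, which favors a few large lots. Stock is costly, which favors many small ones. In addition, a plant cannot raise its output indefinitely at the same marginal cost. The usual model of this last effect is a capacity, at which the marginal cost jumps to infinity. A convex production cost function is the general model, and it also describes overtime, congestion and subcontracting.

The uncapacitated model of Wagner and Whitin [18] is easy (see Aggarwal and Park [2] for fast algorithms). So is the model with convex costs and no set-ups, which is a network flow problem (cf. Ahuja and Hochbaum [3]). Set-ups combined with time-varying capacities make the problem NP-hard (Florian et al. [8], Bitran and Yanasse [5]). For that situation there are pseudo-polynomial algorithms (Shaw and Wagelmans [16]) and approximation schemes (Van Hoesel and Wagelmans [10]).

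Four polynomial cases with capacities are classical. The notation of [5] lists set-up costs, holding costs, unit costs and capacities, each as general ($G$), constant ($C$), non-decreasing ($ND$), non-increasing ($NI$) or zero ($Z$). The four cases are $ND/Z/ND/NI$ and $C/Z/C/G$ [5], $NI/G/NI/ND$ (Chung and Lin [6]) and $G/G/G/C$ (Florian and Klein [7]). Van Hoesel and Wagelmans [9] solve the last one in $O(T^3)$ time, also for concave production costs.

Thus a capacity becomes tractable when it does not change over time. It is natural to ask whether the same holds for a convex cost function. For piecewise linear or piecewise concave costs with time-invariant breakpoints there are algorithms by Koca et al. [12], Ou [14] and Papadopoulos [15], but the exponent of $T$ grows with the number of breakpoints. These methods enumerate the cumulative production levels of extreme plans, an approach treated in general by Mehiri et al. [13]. With many breakpoints there can be exponentially many such levels. Kian et al. [11] study smooth convex costs and turn to heuristics when set-up costs are positive. We know of no earlier polynomial algorithm for a general convex production cost function with set-ups, even if all costs are time-invariant and holding costs are linear.

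Our main result (Theorem 1) is such an algorithm. It needs integer quantities, a constant set-up cost and a time-invariant convex production cost function. Unit prices and convex inventory costs may vary freely. The algorithm enumerates sets of set-up periods instead of production levels. We prove that, for a fixed number of set-ups, the optimal set-ups can only move to later periods when the initial or the final stock is raised. Therefore $O(T^2)$ sets suffice for all final stock levels together. This property was suggested by Lemma 2 of [9], where an earlier free supply can only postpone a full production period. Submodularity as a source of monotone optimal solutions is a standard idea (Topkis [17]; see [2] for lot-sizing). The difficulty here is that set-up costs destroy the submodularity of the objective, and we have to show that it reappears in the optimal values.

Our second result (Theorem 2) concerns linear holding costs without backlogging. It extends the greedy algorithm of [9] to lots of unequal size, under a ranking condition on the periods. The condition holds in all four classical cases, although the algorithm is slower than the specialized ones. It also holds for every time-invariant piecewise linear cost function that is first concave, then convex and then concave. A second convex range makes the problem NP-hard, and so do unrestricted time-varying set-up costs (Theorem 3).

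Section 2 fixes the notation. The monotonicity property is proved in Section 3 and turned into an algorithm in Section 4. Section 5 treats ranked periods and Section 6 the NP-hard cases. We close with some remarks in Section 7.

## 2 Preliminaries

The data that do not depend on the period are:

- $T$: the number of periods;
- $K$: the set-up cost;
- $G(x)$: the cost of producing $x$ units, a convex function.

For each period $t\in\{1,\dots,T\}$ we write:

- $d_t$: the demand, a nonnegative integer;
- $x_t$: the quantity produced, a nonnegative integer;
- $Y_t=x_1+\dots+x_t$: cumulative production ($Y_0=0$);
- $p_t$: an additional price per unit produced;
- $h_t(I)$: the cost of ending the period with inventory $I$, a convex function.

Let $d_{s,t}=d_s+\dots+d_t$ and $U=d_{1,T}$, where we assume $U\ge2$. The problem is to minimize
$$\sum_{t:\,x_t>0}\bigl(K+G(x_t)+p_tx_t\bigr)+\sum_{t=1}^T h_t(Y_t-d_{1,t})\qquad\text{subject to } Y_T=U. \tag{1}$$
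Each of the functions $G$ and $h_t$ is finite on a given interval and infinite elsewhere. In this way $G$ can express a capacity and a minimum lot size, and $h_t$ can bound the stock and price or forbid backlogging. The functions are given by evaluation oracles. We count arithmetic operations, comparisons and evaluations.

Two simplifications lose no generality.

(a) The objective is $\sum_{t:\,x_t>0}g(x_t)+\sum_tH_t(Y_t)$, with $g$ and all $H_t$ convex. To see this, take $g=K+G$ and $H_t(Y)=h_t(Y-d_{1,t})+(p_t-p_{t+1})Y$, with $p_{T+1}=0$.

(b) The function $g$ is finite on all positive integers, and $H_t$ on all integers. First restrict $g$ to $[1,U]$ and $H_t$ to $[0,U]$. If some function is then nowhere finite, the problem is infeasible. Otherwise let $\beta$ be the largest absolute finite value of these functions, which can be found by bisection. Outside its interval, give each function its value at the nearest end point plus $4T\beta+1$ times the distance to that point. Convexity is preserved. Feasible plans cost at most $2T\beta$, and all other plans now cost more.

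Let $0\le r<s\le T$ and $0\le k\le s-r$. A *subplan of type $(r,s,k)$ from $y$ to $z$* is a sequence of integers $y=Y_r\le Y_{r+1}\le\dots\le Y_s=z$ whose *set-up set* $S=\{t: Y_t>Y_{t-1}\}$ has exactly $k$ elements. It *starts* at $y$, *ends* at $z$ and *produces* $z-y$. Unlike the subplans of [9], it need not start or end with zero inventory. Such a subplan exists if $k=0$ and $z=y$, or if $k\ge1$ and $z-y\ge k$. In these cases we call $(y,z)$ *admissible*.

The *cost* of the subplan is $\sum_{t\in S}g(x_t)+\sum_{t=r+1}^sH_t(Y_t)$. To break ties, we define its *value* as the pair
$$\Bigl(\text{cost},\ \sum_{t\in S}2^t\Bigr).$$
Values are added componentwise and compared lexicographically. A subplan is *optimal* if it has least value among the subplans of the same type from $y$ to $z$. We denote this value by $W(y,z)$. All optimal subplans from $y$ to $z$ have the same set-up set, denoted by $S(y,z)$.

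For sets of periods of equal size, $S\preceq S'$ means that, for every $j$, the $j$-th period of $S$ is not later than the $j$-th period of $S'$. Equivalently, every initial part of the horizon contains at least as many periods of $S$ as of $S'$.

## 3 Monotonicity of set-up periods

We start with an exchange between two subplans, an early one $E$ and a late one $L$. Their quantities are distinguished by superscripts.

**Lemma 1** *Let $E$ and $L$ be optimal subplans of the same type, each for its own start and end, with set-up sets $S^E\preceq S^L$.*

*(a) If $E$ starts higher than $L$ and $L$ produces more than $E$, then the start of $E$ can be lowered by one and the start of $L$ raised by one, while both ends are kept.*

*(b) If $E$ ends higher than $L$ and $E$ produces more than $L$, then the end of $E$ can be lowered by one and the end of $L$ raised by one, while both starts are kept.*

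*In both cases the set-up sets stay the same and the sum of the two costs does not increase.*

**Proof.** Let the type be $(r,s,k)$. Pair every common set-up period with itself, and pair the $j$-th period of $S^E\setminus S^L$ with the $j$-th period of $S^L\setminus S^E$. Since $S^E\preceq S^L$, every pair $(u,v)\in S^E\times S^L$ obtained in this way has $u\le v$. If $u<v$, then $u\notin S^L$ and $v\notin S^E$.

(a) Because $L$ produces more, some pair has $x^L_v>x^E_u$. Take such a pair with $v$ as small as possible. For $r\le t<v$, consider the difference $Y^E_t-Y^L_t$. The starts contribute at least 1 to it. A pair $(u',v')$ with $v'\le t$ contributes $x^E_{u'}-x^L_{v'}\ge0$, and a pair with $u'\le t<v'$ contributes $x^E_{u'}$. Hence
$$Y^E_t\ge Y^L_t+1\quad(r\le t<u),\qquad Y^E_t-x^E_u\ge Y^L_t\quad(u\le t<v). \tag{2}$$

Lower $Y^E_t$ by one for $r\le t<u$, and raise $Y^L_t$ by one for $r\le t<v$. Only two lots change: $x^E_u$ grows by one and $x^L_v$ shrinks by one. As $x^L_v>x^E_u\ge1$, the set-up sets are kept, and convexity of $g$ shows that the total production cost does not increase. By (2) and convexity of $H_t$, neither does the total inventory cost of any period $t<u$. The only other change in cost is
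$$\Delta=\sum_{t=u}^{v-1}\bigl(H_t(Y^L_t+1)-H_t(Y^L_t)\bigr).$$

If $u=v$, then $\Delta=0$. If $u<v$, then $E$ does not produce in $v$, so in the original subplan $E$ the whole lot $x^E_u$ could be postponed from $u$ to $v$. This keeps the type, the start and the end. It also keeps the production cost, because $g$ is the same in both periods. By (2) and convexity, it saves
$$\sum_{t=u}^{v-1}\bigl(H_t(Y^E_t)-H_t(Y^E_t-x^E_u)\bigr)\ \ge\ x^E_u\,\Delta .$$
Since $E$ is optimal, $\Delta\le0$.

(b) Take a pair with $x^E_u>x^L_v$ and $u$ as large as possible. Counting backwards from the ends gives
$$Y^E_t\ge Y^L_t+1\quad(v\le t\le s),\qquad Y^E_t\ge Y^L_t+x^L_v\quad(u\le t<v).$$
Lower $Y^E_t$ by one for $t\ge u$, and raise $Y^L_t$ by one for $t\ge v$. As before, the set-up sets are kept, and neither the total production cost nor the total inventory cost of a period $t\ge v$ increases. The remaining change is $-\Delta'$, where
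$$\Delta'=\sum_{t=u}^{v-1}\bigl(H_t(Y^E_t)-H_t(Y^E_t-1)\bigr).$$
If $u=v$, then $\Delta'=0$. If $u<v$, advancing the lot $x^L_v$ from $v$ to $u$ in the original subplan $L$ changes its cost by at most $x^L_v\Delta'$. Since $L$ is optimal, $\Delta'\ge0$. □

We write $\wedge$ and $\vee$ for minimum and maximum. The admissible pairs of a given type are closed under both operations, applied componentwise.

**Lemma 2** *For every type and all admissible pairs $(y,z)$ and $(y',z')$:*

*(i) $W(y\wedge y',z\wedge z')+W(y\vee y',z\vee z')\le W(y,z)+W(y',z')$;*

*(ii) if $y\le y'$ and $z\le z'$, then $S(y,z)\preceq S(y',z')$.*

**Proof.** Let the type be $(r,s,k)$. We use induction on $s-r$. Both statements are trivial for $k=0$, so let $k\ge1$.

It suffices to prove (i) for the two pairs $(y,z+1)$ and $(y+1,z)$. Indeed, (i) is trivial for comparable pairs. The rectangle spanned by two incomparable admissible pairs contains only admissible pairs, and we can sum over its unit squares. It suffices to prove (ii) for $(y',z')=(y,z+1)$ and $(y',z')=(y+1,z)$, because we can first raise the end and then the start.

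Let $P$ and $P'$ be optimal subplans for the first and the second pair under consideration. Denote their levels by $Y_t,Y'_t$ and their set-up sets by $S,S'$. There are two cases.

*Case 1: for some $q$ with $r<q<s$, both subplans have the same number $j$ of set-ups up to and including period $q$.*

Cut both subplans at $q$, and apply (i) to the shorter types $(r,q,j)$ and $(q,s,k-j)$. Joining optimal subplans of these types gives two subplans of type $(r,s,k)$. One runs from the lower start through $Y_q\wedge Y'_q$ to the lower end. The other runs from the higher start through $Y_q\vee Y'_q$ to the higher end. Their total value is at most that of $P$ and $P'$, which proves (i).

In the situation of (ii), these two subplans run from $y$ to $z$ and from $y'$ to $z'$. Both are therefore optimal, so their set-up sets are $S$ and $S'$. Applying (ii) to the parts before and after $q$ gives $S\preceq S'$.

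*Case 2: there is no such $q$.* This includes the case $s-r=1$.

The difference between the two cumulative numbers of set-ups changes by at most one per period. It is nonzero strictly between $r$ and $s$, so it does not change sign. Hence $S\preceq S'$ or $S'\preceq S$.

For (i), $P$ runs from $y$ to $z+1$ and $P'$ from $y+1$ to $z$, so $P$ produces more. If $S'\preceq S$, apply Lemma 1(a) with $E=P'$ and $L=P$. If $S\preceq S'$, apply Lemma 1(b) with $E=P$ and $L=P'$. Either way we obtain subplans from $y$ to $z$ and from $y+1$ to $z+1$. The set-up sets are kept, so the total value does not increase.

For (ii), only the case $S'\preceq S$ needs attention. Take $E=P'$ and $L=P$. Apply Lemma 1(a) if $y'=y+1$, and Lemma 1(b) if $z'=z+1$. We obtain a subplan from $y$ to $z$ with set $S'$ and a subplan from $y'$ to $z'$ with set $S$. Their total value is at most $W(y,z)+W(y',z')$, so both are optimal. Thus $S'=S(y,z)=S$. □

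For $1\le k\le t$ and $k\le z\le U$, let $S_{t,k}(z)$ denote the optimal set-up set of type $(0,t,k)$ from $0$ to $z$.

**Lemma 3** *For fixed $t$ and $k$, the function $S_{t,k}(z)$ takes at most $k(t-k)+1$ different values, each on an interval of values of $z$.*

**Proof.** By Lemma 2(ii), the sum of the periods in the set increases strictly whenever the set changes. For $k$-subsets of $\{1,\dots,t\}$, this sum has $k(t-k)+1$ possible values. □

**Example**

Let $t=3$, $k=2$, $g(x)=x^2$, $H_1(Y)=(Y-2)^2$, $H_2(Y)=(Y-4)^2$ and $H_3=0$. Table 1 gives the least cost of each set-up set for several ends $z$, with the optimum in bold. As more has to be produced, the set-ups move to later periods.

Table 1: Least costs of the three set-up sets

| $z$ | 3 | 4 | 6 | 7 | 10 | 12 |
|---|---|---|---|---|---|---|
| $\{1,2\}$ | **6** | **8** | 23 | 35 | 92 | 147 |
| $\{1,3\}$ | 9 | 12 | **20** | **27** | 56 | 84 |
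| $\{2,3\}$ | 13 | 15 | 23 | 29 | **55** | **79** |

## 4 Global algorithm

The *list* for $(t,k)$ consists of the different sets $S_{t,k}(z)$ in order of increasing $z$, each with its interval. For $k=0$ it contains only the empty set, with $z=0$. By Lemma 3, every list has $O(T^2)$ entries. The algorithm has two phases.

**Phase 1:** For $t=1,\dots,T$ and $k=1,\dots,\min\{t,U\}$, compute the list for $(t,k)$ from the lists for $(t-1,k-1)$ and $(t-1,k)$.

**Phase 2:** For each $k$, compute a cheapest plan with set-up set $S_{T,k}(U)$. Return the best of these plans.

Once the lists are correct, Phase 2 clearly solves (1). It remains to implement Phase 1.

### 4.1 Evaluating a set-up set

To *evaluate* a set $S$ at $z$ is to find the least value of a subplan on periods $1,\dots,t$ from $0$ to $z$ with set-up set $S$. This is an integer flow problem with convex costs. A source sends $z$ units into a path with nodes $1,\dots,t+1$, whose last node is the sink. For $i\in S$ there is an arc from the source to node $i$, with lower bound 1 and cost $g$. The arc from $i$ to $i+1$ carries $Y_i$ and has cost $H_i$.

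On a network with $M$ arcs and flows bounded by $U$, capacity scaling solves the integer convex cost flow problem by $O(M\log U)$ shortest path computations with nonnegative lengths [4, Chapter 14]. One evaluation therefore takes $O(T^2\log T\log U)$ time.

### 4.2 Subplans that produce in the last period

Fix $t$ and $k$. Consider the subplans of type $(0,t,k)$ from $0$ to $z$ that produce in period $t$, and let $B(z)$ be the set-up set of one with least value. For $k=1$ we have $B(z)=\{t\}$, so assume $k\ge2$. Let $A_1,\dots,A_n$ be the list for $(t-1,k-1)$.

**Lemma 4** *We have $B(z)=A_{i(z)}\cup\{t\}$, where the index $i(z)$ is non-decreasing in $z$.*

**Proof.** The first $t-1$ periods of a best subplan form an optimal subplan that ends at some $y<z$. Hence $B(z)=S_{t-1,k-1}(y)\cup\{t\}$.

Let $z<z'$, with corresponding levels $y$ and $y'$. If $y>y'$, interchange the first $t-1$ periods of the two subplans. The new last lots $z-y'$ and $z'-y$ lie between the old ones, $z-y$ and $z'-y'$, and have the same sum. By convexity the total value does not increase, so both new subplans are again best. We may therefore assume $y\le y'$, and then $i(z)\le i(z')$. □

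We compute $i(\cdot)$ by the usual divide and conquer search for monotone minima (cf. [1]). A call receives an interval of values of $z$ and a range of indices known to contain their answers. If the range is a single index, that index is assigned to the whole interval. Otherwise, we evaluate $A_i\cup\{t\}$ at the middle value of $z$ for every $i$ in the range, and find the best index $i^*$. The lower half of the interval is then treated with the indices up to $i^*$, and the upper half with the indices from $i^*$ onwards.

The recursion has depth $O(\log U)$. At each depth, the ranges with at least two indices overlap only in their end points, so their total size is at most $2n$. Thus $O(T^2\log U)$ evaluations give $B(\cdot)$ as a list of at most $n$ intervals.

### 4.3 Merging the lists

If $t\in S_{t,k}(z)$, then $S_{t,k}(z)=B(z)$. Otherwise $S_{t,k}(z)=S_{t-1,k}(z)$. For $k=t$ only the first alternative occurs, and we are done.

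For $k<t$, overlay the intervals of $B(\cdot)$ and $S_{t-1,k}(\cdot)$. This gives $O(T^2)$ intervals, each with two fixed candidate sets. By Lemma 3, the optimal set changes at most once inside such an interval. We evaluate both candidates at the two end points. If the winners differ, we locate the change by bisection. Finally, adjacent intervals with the same set are joined. This again takes $O(T^2\log U)$ evaluations.

Since there are $O(T^2)$ lists, we have proved our main result.

**Theorem 1** *Problem (1), with integer quantities, a constant set-up cost, a time-invariant convex production cost function, arbitrary unit prices and arbitrary convex inventory costs, can be solved by $O(T^4\log U)$ convex cost flow computations on networks of size $O(T)$. The total running time is $O(T^6\log T\log^2U)$.*

## 5 Greedy algorithm for ranked periods

In this section backlogging is forbidden, storage is unlimited and holding costs are linear. As in [9], we charge the holding costs to the period of production. Up to a constant, the objective becomes $\sum_tc_t(x_t)$, where $c_t(0)=0$ and $c_t$ includes the set-up cost. Quantities are still integer.

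We assume that there are integers $1\le a_t\le b_t$ with the following properties.

- On $[0,a_t]$, the function $c_t$ is concave.
- On $[a_t,b_t]$ it is convex and piecewise linear, with integer breakpoints and at most $m$ maximal linear pieces.
- It is either concave on $[b_t,\infty)$ or infinite beyond $b_t$.

The concave parts may be given by oracles. Concave costs with a capacity $C_t$ correspond to $a_t=b_t=C_t$ and $m=0$.

The periods are *ranked* if we are given a permutation $\rho$ of $\{1,\dots,T\}$ such that $\rho(s)<\rho(t)$ implies:

(R1) $c_s(x)\le c_t(x)$ for all $x\in[a_t,b_t]$;

(R2) $a_s\ge a_t$ and $b_s\ge b_t$, and wherever the two convex ranges overlap, the slope of $c_s$ is at most that of $c_t$.

We then call $s$ *better* than $t$. The ranking need not be related to time.

For concave costs with capacities, the condition says that of any two periods, one can produce the full lot of the other at no greater cost. With constant capacity $C$, we rank by $c_t(C)$. Later periods are better in $NI/G/NI/ND$, earlier periods in $ND/Z/ND/NI$, and periods of larger capacity in $C/Z/C/G$. If $c_t(x)=\varphi(x)+\pi_tx$ for one function $\varphi$ of the above shape, we rank by $\pi_t$.

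### 5.1 Lot sizes

Sort all linear pieces of all convex ranges by slope, and break ties in favor of the better period. There are at most $mT$ pieces. For $j\ge0$, let $\ell^j_t$ be $a_t$ plus the total length of the pieces of period $t$ that are among the first $j$. Then
$$\ell^j_s\ge\ell^j_t\quad\text{whenever $s$ is better than $t$.} \tag{3}$$
This is clear if $x=\ell^j_t\le a_s$. Otherwise $[x-1,x]$ lies in both convex ranges. By (R2), the piece of $s$ that contains it precedes the piece of $t$ that contains it, so $\ell^j_s\ge x$.

Fix an optimal plan $x^*$ that first minimizes $\sum_{t:\,x_t>0}\rho(t)$ and then $\sum_t\rho(t)x_t$. Cut the horizon into *blocks* after every period with zero inventory. The next lemma is a form of the fractional production property of [7].

**Lemma 5** *Every block of $x^*$ with production has a production period $\tau$ and an index $j$ such that $x^*_t=\ell^j_t$ for all its other production periods $t$.*

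**Proof.** Inventories inside a block are at least 1, so one unit can be transferred between any two of its production periods without causing a shortage. Call a production period *fractional* if its quantity is not $a_t$, $b_t$ or a breakpoint between them.

Suppose that two periods of the block are fractional. Both cost functions are concave around the current quantities, so transferring one unit in either direction gives another optimal plan. Neither transfer adds a set-up, and one of them lowers $\sum_t\rho(t)x_t$. This contradicts the choice of $x^*$. Let $\tau$ be the fractional period if there is one, and any production period of the block otherwise.

Every other production period of the block uses each of its linear pieces fully or not at all. Suppose that, among these periods, an unused piece of $s$ precedes a used piece of $t$. Then $s\neq t$, and the first unused piece of $s$ precedes the last used piece of $t$. Transferring a unit from $t$ to $s$ keeps the set-ups. It either lowers the cost, or keeps the cost and lowers the second tie-breaking sum. This is again a contradiction. So all used pieces precede all unused ones, which gives $j$. □

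### 5.2 Choosing the production periods

Fix a first period $t_1$, a period $\tau\ge t_1$, an index $j$ and an integer $f\ge0$, the quantity produced in $\tau$. Write $\ell=\ell^j$. For $w\ge t_1$, the other periods must supply
$$R(w)=\begin{cases}d_{t_1,w}&\text{if } w<\tau,\\ d_{t_1,w}-f&\text{if } w\ge\tau\end{cases}$$
by the end of period $w$. The *eligible* periods are $t_1,\dots,T$ except $\tau$, together with $T$ dummy periods. The dummies are located at $t_1$, have lot size and cost zero, and are ranked last.

**Greedy algorithm**

Put $F_0=0$ and $w_0=t_1$. For $k=1,\dots,T+1$, let the *choice period* $w_k$ be the first $w\ge t_1$ with $R(w)>F_{k-1}$, or $T+1$ if there is none. If $k\le T$, pick the best eligible period $q_k\le w_k$ that has not been picked before, and put $F_k=F_{k-1}+\ell_{q_k}$.

For equal lot sizes, this is the rule of [9]. With unequal lot sizes, the choice periods depend on the earlier picks. With a heap, a run takes $O(T\log T)$ time.

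The choice periods are non-decreasing in $k$. We will also use the following fact.

**Covering property.** *If $t_1\le w<w_k$, then those of $q_1,\dots,q_{k-1}$ that are not later than $w$ supply at least $R(w)$.*

Indeed, let $i$ be the first index with $w_i>w$. Then $R(w)\le F_{i-1}$, and none of $q_1,\dots,q_{i-1}$ is later than $w$.

**Lemma 6** *Let $\{t_1,\dots,t_2\}$ be a block of $x^*$ with production, let $\tau$ and $j$ be as in Lemma 5, and let $f=x^*_\tau$. Let $Q$ be the set of the other production periods of the block, and $n=|Q|$. Then $Q=\{q_1,\dots,q_n\}$, $F_n=R(t_2)$ and $w_n\le t_2<w_{n+1}$.*

**Proof.** The periods of $Q$ supply exactly $R(t_2)$. Let $k\le n$, and assume that $q_1,\dots,q_{k-1}\in Q$. Then $F_{k-1}<R(t_2)$, so $w_k\le t_2$. Since $R(w_k)>F_{k-1}$ and $x^*$ is feasible, $Q$ contains a period $t\le w_k$ that has not yet been picked.

Suppose that $q_k\notin Q$. Then $q_k$ is better than $t$, so it is a real period of the block, and it has no production. Move the lot $x^*_t$ from $t$ to $q_k$. Cumulative production is unchanged from $w_k$ onwards. Before $w_k$ no shortage arises, by the covering property. The cost does not increase, by (R1), and the sum of the ranks of the production periods decreases. This contradicts the choice of $x^*$.

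By induction, $Q=\{q_1,\dots,q_n\}$, $F_n=R(t_2)$ and $w_n\le t_2$. Feasibility of $x^*$ gives $R(w)\le F_n$ for all $w\le t_2$, so $w_{n+1}>t_2$. □

With constant capacities, $f$ follows from the demand of the block. Here it is unknown. The next lemma shows that few values have to be tried.

**Lemma 7** *For fixed $t_1$, $\tau$ and $j$, every $w_k$ and every $F_k$ is a non-decreasing function of $f$.*

**Proof.** For a given $i$, let $P$ consist of the $i$ best eligible periods. Let $N_k$ be the number of the first $k$ picks that lie in $P$. The $k$-th pick lies in $P$ exactly if $P$ has an unpicked member that is not later than $w_k$. No earlier pick is later than $w_k$, so
$$N_k=\min\bigl\{N_{k-1}+1,\ |\{t\in P:t\le w_k\}|\bigr\}.$$

We use induction on $k$. As $f$ grows, $R(w)$ does not increase. So if $F_{k-1}$ is non-decreasing in $f$, then so is $w_k$. By the recursion, $N_k$ is then non-decreasing for every $P$. By (3), the vector of lot sizes is a nonnegative combination of the indicator vectors of the sets $P$. Hence $F_k$ is the same combination of the corresponding numbers $N_k$, and it is non-decreasing as well. □

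### 5.3 Implementation

For each triple $(t_1,\tau,j)$, start with $f=0$ and repeat the following steps.

**Step 1:** Run the greedy algorithm. For all $k\in\{0,\dots,T\}$ and $t_2$ with $\max\{\tau,w_k\}\le t_2<w_{k+1}$ and $R(t_2)=F_k$, record an arc $(t_1-1,t_2)$ of length $c_\tau(f)+\sum_{i\le k}c_{q_i}(\ell_{q_i})$.

**Step 2:** Increase $f$ by $\delta=\min\{R(w_k)-F_{k-1}:k\ge1,\ \tau\le w_k\le T\}$. Stop if this set is empty.

Afterwards, add an arc $(t-1,t)$ of length zero for each period with $d_t=0$, and find a shortest path from $0$ to $T$.

By the covering property, every arc of finite length describes a feasible plan for its periods, with zero inventory at both ends. So every path of finite length gives a feasible plan of the same cost.

An increase of $f$ by less than $\delta$ leaves the run unchanged, and an increase by $\delta$ changes a choice period. Step 2 therefore visits exactly the values of $f$ at which the sequence of choice periods changes. By Lemma 7 there are $O(T^2)$ of them.

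Now consider a block as in Lemma 6. For $f=x^*_\tau$ we have $w_{n+1}>t_2$. For $f=x^*_\tau-1$, the requirement $R(t_2)$ is one larger and $F_n$ is not larger, so $w_{n+1}\le t_2$. Hence $x^*_\tau$ is visited and the block is recorded. A block without production is a single period without demand. Thus $x^*$ corresponds to a path, and the shortest path is optimal.

There are $O((mT+1)T^2)$ triples. Each needs $O(T^2)$ runs, and each run records $O(T)$ arcs. This gives the following result.

**Theorem 2** *Suppose that holding costs are linear, backlogging is forbidden, the production costs have the shape described at the start of this section, and the periods are ranked. Then an optimal integer plan can be found in $O((mT+1)\,T^5\log T)$ time.*

## 6 NP-hard cases

**Theorem 3** *Lot-sizing with linear holding costs and without backlogging is NP-hard in each of the following cases.*

*(a) The holding cost and the piecewise linear convex function $G$ are time-invariant and $p_t=0$, but the set-up costs vary over time.*

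*(b) All costs are time-invariant. Up to a capacity, the production cost function is piecewise linear and successively concave, convex, concave and convex.*

*(c) There are only set-up costs and capacities, and the odd periods and the even periods can each be ranked separately.*

**Proof.** We reduce from Subset Sum. Given positive integers $s_1<\dots<s_n$ with sum $M$ and a positive integer $B\le M$, the question is whether some subset has sum $B$.

(a) Take $T=n$, unit holding cost 1 and a single demand $B$ in period $n$. Put $s_0=0$ and $G(0)=0$. Let $G$ have slope $t-\frac12$ on $[s_{t-1},s_t]$, and slope $n+\frac12$ beyond $s_n$. Then $s_t$ is the unique minimizer of $G(x)-tx$. Give period $t$ the set-up cost $K_t=ts_t-G(s_t)>0$. A plan costs
$$nB+\sum_{t:\,x_t>0}\bigl(K_t+G(x_t)-tx_t\bigr)\ \ge\ nB,$$
with equality exactly if every positive $x_t$ equals $s_t$.

(b) Take $T=2n$ and unit holding cost 1. Let $g_1$ interpolate linearly between the points $(2Mt,\,Mt^2)$, $t=0,\dots,T$. Its slopes are $\frac12,\frac32,\dots$, so
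$$g_1(y)-ty\ge-Mt^2,\quad\text{with equality exactly for } y=2Mt. \tag{4}$$
Put $y_i=2M(4i-1)+s_i$. Let $g_2$ interpolate between the points $(y_i,\ M(8i^2-1)+2is_i)$, $i=1,\dots,n$. Its slope between $y_i$ and $y_{i+1}$ is
$$2i+1+\frac{s_i+s_{i+1}}{8M+s_{i+1}-s_i},$$
which lies strictly between $2i$ and $2i+2$. So $g_2$ is convex, and
$$g_2(y)-2iy\ge-M\bigl((2i-1)^2+(2i)^2\bigr),\quad\text{with equality exactly for } y=y_i. \tag{5}$$

Let $Z$ be $T$ times the largest value of $|g_j(y)-ty|$, over $j=1,2$, all periods $t$ and all $y$ in the domain of $g_j$. Let $A$ be the least integer above $\max\{2Z,16Mn^2\}$. We allow *small* lots $A+y$ at cost $A+g_1(y)$ and *large* lots $2A+y$ at cost $3A+g_2(y)$, with $y$ in the domain of the respective function. All other positive integer quantities up to $2A+y_n$ get one common prohibitive cost. This function has the stated shape. Adding a large linear term would make it increasing without affecting the problem.

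Every even period has demand $2A$, and odd periods have none. Period $T$ has the additional demand $D=B+\sum_i2M(4i-1)<A$.

Regard a lot as one or two *loads* of size $A$, plus a remainder $y\le 8Mn$. The remainders sum to less than $A$. So a feasible plan makes at least $2i$ loads by period $2i$, makes $2n$ loads in total, and has remainders that sum to $D$. Assign the loads in order of production, two to each even period.

Up to a constant, the holding cost is $-\sum_ttx_t$. The total cost is therefore a constant plus the following charges:

- $(2i-t)A$ for a load made in period $t$ and assigned to period $2i$;
- $A/2$ for every load in a large lot;
- $g_1(y)-ty$ or $g_2(y)-ty$ for the remainder $y$ of a small or a large lot made in period $t$.

The two loads of period $2i$ are charged exactly $A$ if they form one large lot in period $2i$, or two small lots in periods $2i-1$ and $2i$. In every other case they are charged at least $3A/2$. If such a case occurs, the total charge is at least $nA+A/2-Z>nA$.

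Otherwise, (4) and (5) show that the total charge is at least $nA-M\sum_{t=1}^Tt^2$. Equality holds exactly if every remainder takes the value given in (4) or (5). These values sum to $\sum_i2M(4i-1)$ plus the numbers $s_i$ of the large lots. So equality can be attained exactly if some subset has sum $B$.

(c) Take $T=2n$ and $A=M+1$. Period $2i-1$ has capacity $A$ and set-up cost $(n-i+1)A$. Period $2i$ has capacity $A+s_i$ and set-up cost $(n-i+1)A+s_i$. The odd periods have constant capacity, and among the even periods the later ones are better. Every even period has demand $A$, and period $T$ has the additional demand $B$.

Let $N_i$ be the number of set-ups up to period $2i$, and let $J$ be the set of indices $i$ with a set-up in period $2i$. Feasibility implies $N_i\ge i$, and the cost is $A\sum_iN_i+\sum_{i\in J}s_i$. A cost of at most $An(n+1)/2+B$ forces $N_i=i$ for all $i$, and $\sum_{i\in J}s_i\le B$. Meeting total demand then requires $\sum_{i\in J}s_i\ge B$. Conversely, a subset with sum $B$ gives a feasible plan of this cost. □

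## 7 Concluding remarks

Time-invariance makes set-up costs tractable in combination with any convex production cost function, and this remains true for arbitrary convex inventory costs. The proof uses time-invariance only in Lemma 1, where lots of different periods are compared and a whole lot is moved. Theorem 3(a) shows that the assumption cannot simply be dropped for the set-up cost, unless P = NP. Since the algorithm treats every number of set-ups separately, it also handles a bound on that number.

For time-invariant piecewise linear production costs with a set-up, linear holding costs and no backlogging, Theorems 2 and 3(b) locate the boundary in terms of shape. One convex range is polynomially solvable, however many pieces it has. Two convex ranges are NP-hard.

Theorem 1 also gives high-precision solutions for divisible quantities. Suppose that $K\ge0$, that $G\ge0$, and that $G$ and the $h_t$ are Lipschitz on intervals with integer end points. Round the cumulative production of a plan up to multiples of $1/N$. This keeps feasibility, adds no set-up, and changes every lot and inventory by less than $1/N$. Hence an additive error $\varepsilon$ is reached in time polynomial in $T$, $\log U$ and $\log(\Lambda/\varepsilon)$, where $\Lambda$ bounds the Lipschitz constants and the absolute unit prices.

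We have not tried to minimize the exponents. Consecutive evaluations in Section 4 solve closely related flow problems, so savings are likely. We also leave open whether production costs that are first concave and then convex remain tractable when backlogging is allowed.

## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric Applications of a Matrix-Searching Algorithm. *Algorithmica*, 2:195–208, 1987.

[2] A. Aggarwal and J.K. Park. Improved Algorithms for Economic Lot Size Problems. *Operations Research*, 41:549–571, 1993.

[3] R.K. Ahuja and D.S. Hochbaum. Solving Linear Cost Dynamic Lot-Sizing Problems in $O(n\log n)$ Time. *Operations Research*, 56:255–261, 2008.

[4] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[5] G.R. Bitran and H.H. Yanasse. Computational Complexity of the Capacitated Lot Size Problem. *Management Science*, 28:1174–1186, 1982.

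[6] C.-S. Chung and C.-H.M. Lin. An $O(T^2)$ Algorithm for the $NI/G/NI/ND$ Capacitated Lot Size Problem. *Management Science*, 34:420–426, 1988.

[7] M. Florian and M. Klein. Deterministic Production Planning with Concave Costs and Capacity Constraints. *Management Science*, 18:12–20, 1971.

[8] M. Florian, J.K. Lenstra, and A.H.G. Rinnooy Kan. Deterministic Production Planning: Algorithms and Complexity. *Management Science*, 26:669–679, 1980.

[9] C.P.M. van Hoesel and A.P.M. Wagelmans. An $O(T^3)$ Algorithm for the Economic Lot-Sizing Problem with Constant Capacities. *Management Science*, 42:142–150, 1996.

[10] C.P.M. van Hoesel and A.P.M. Wagelmans. Fully Polynomial Approximation Schemes for Single-Item Capacitated Economic Lot-Sizing Problems. *Mathematics of Operations Research*, 26:339–357, 2001.

[11] R. Kian, Ü. Gürler, and E. Berk. The Dynamic Lot-Sizing Problem with Convex Economic Production Costs and Setups. *International Journal of Production Economics*, 155:361–379, 2014.

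[12] E. Koca, H. Yaman, and M.S. Aktürk. Lot Sizing with Piecewise Concave Production Costs. *INFORMS Journal on Computing*, 26:767–779, 2014.

[13] E.-M. Mehiri, N. Absi, and E. Suzanne. Grid Theory and Polynomiality in Dynamic Lot-Sizing. arXiv:2610.03559, 2026.

[14] J. Ou. Improved Exact Algorithms to Economic Lot-Sizing with Piecewise Linear Production Costs. *European Journal of Operational Research*, 256:777–784, 2017.

[15] K. Papadopoulos. Monge Matrix Searching for Lot Sizing with Piecewise-Concave Production Costs. arXiv:2610.03277, 2026.

[16] D.X. Shaw and A.P.M. Wagelmans. An Algorithm for Single-Item Capacitated Economic Lot Sizing with Piecewise Linear Production Costs and General Holding Costs. *Management Science*, 44:831–838, 1998.

[17] D.M. Topkis. Minimizing a Submodular Function on a Lattice. *Operations Research*, 26:305–321, 1978.

[18] H.M. Wagner and T.M. Whitin. Dynamic Version of the Economic Lot Size Model. *Management Science*, 5:89–96, 1958.
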